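# Channelwise Measurement Bounds for Compressed Sensing in Imaging Mass Spectrometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed imaging mass spectrometry, the same $m$ masks act on all $c$ channels of a datacube with $n$ pixels. The peak coefficients are recovered by minimizing an $\ell_1$-norm plus a total variation term. The recovery guarantee of Bartels, Dülk, Trede, Alexandrov and Maaß requires extra gradient measurements and a number of masks exceeding the sparsity of the whole cube. We prove uniform robust recovery from Gaussian masks without gradient measurements. The spectral dictionary may be any fixed matrix with the null space property on the active peaks, a condition that is also necessary. Suppose that $p$ peaks are active and each of their images has sparsity $s$. For equally weighted penalties and a fixed null space constant, of the order of $s\log(nc)+r\log^3(2r)$ masks suffice. Here $r$ is at most the rank of the dictionary, and $r=O(p\log c)$ under a restricted isometry condition of order proportional to $p$. In the latter case the product $sp$ is replaced, up to logarithms, by the sum $s+p$. We also show that this gain cannot be deduced from restricted isometry properties of the masks and the dictionary.

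AMS classification scheme numbers: 94A12, 68U10, 60B20, 90C25

## 1. Introduction

### 1.1. Imaging mass spectrometry

Imaging mass spectrometry (IMS) records a mass spectrum at each pixel of a tissue section. A spectrum is a superposition of peaks, and the intensities of one peak across the section form an image. Bartels et al. [1] proposed to replace the scan of all $n$ pixels by $m\ll n$ masks, each returning a linear combination of the pixel spectra. The data are then

$$Y=\Phi\Lambda\Psi^\top+Z,\qquad \|Z\|_F\le\varepsilon. \tag{1.1}$$

The rows of $\Phi\in\mathbb R^{m\times n}$ are the masks, the columns of $\Psi\in\mathbb R^{d\times c}$ are the peak shapes, and the columns of $\Lambda\in\mathbb R^{n\times c}$ are the unknown images. (Our $\Lambda$ is the transpose of the one in [1].)

### 1.2. Compressed sensing and its applications to hyperspectral imaging

Theorem 3.6 of [1] bounds the error of $\ell_1$ plus total variation (TV) minimization when (1.1) is supplemented by measurements of all image gradients. It assumes restricted isometry properties (RIP) of order about $\xi^2K$. Here $K$ is the sparsity summed over all channels and $\xi$ is a restricted condition number of $\Psi$. With the help of [2], this leads in [1, (3.23)] to the condition

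$$m\gtrsim K\log^2(nc)\log^2K. \tag{1.2}$$

For $p$ images of sparsity $s$ we have $K\approx sp$, so (1.2) can easily force $m>n$. The authors of [1] ask whether the gradient measurements can be dropped and whether (1.2) can be lowered.

For a single image, recovery without gradient measurements was proved by Needell and Ward [3] and by Cai and Xu [4]; see [5] for analysis $\ell_1$-minimization with frames. The difficulty in (1.1) is its Kronecker structure. A Kronecker product has the RIP of order $K$ essentially only if both factors do [6, 7].

The closest earlier results avoid this obstacle in two ways. Roth et al. [8] assume the RIP of each factor at its own sparsity level and recover by hierarchical hard thresholding, and He and Joseph [9] develop a related two-stage method. These approaches change the decoder, and their analyses rest on the RIP of $\Psi$. Dasarathy et al. [10] keep $\ell_1$-minimization, but draw both factors from random bipartite graphs and require sparsity in every row and every column.

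### 1.3. Contributions and paper organization

We keep the convex program of [1] and use Gaussian masks, as in the experiments there. Our main result, theorem 3.7, assumes only that a *single spectrum* with the active peaks can be robustly recovered by $\ell_1$-minimization. The fixed dictionary may be singular, redundant or highly coherent. The number of masks is the sum of a term for one image and a term for one spectrum. The main tool is a version of Gordon's escape theorem [11] for the nuclear norm.

Section 2 fixes notation. Section 3 sets up the model and proves the theorem. Section 4 evaluates the number of masks for specific dictionaries, section 5 gives lower bounds and a counterexample, and section 6 states what remains open.

## 2. Preliminaries

We write $\|\cdot\|_1$ for the entrywise $\ell_1$-norm, and $\|\cdot\|_F$, $\|\cdot\|$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The $j$-th column of $H$ is $H_j$, and $v_T$ is the restriction of $v$ to an index set $T$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

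An image on an $n_x\times n_y$ grid is a vector $x\in\mathbb R^n$, $n=n_xn_y$. The vector $\nabla x$ lists the differences across the fewer than $2n$ pairs of neighbouring pixels. Thus $\|x\|_{TV}=\|\nabla x\|_1$ and $\|\nabla x\|_2^2\le8\|x\|_2^2$.

A matrix $A$ has the RIP of order $t$ and level $\delta$ if $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $t$-sparse $v$. A random matrix with $m$ rows is *normalized Gaussian* if its entries are independent $N(0,1/m)$ variables. The letter $\Gamma$ denotes matrices with independent $N(0,1)$ entries, and

$$w(\mathcal W)=\mathbb E\sup_{W\in\mathcal W}\langle\Gamma,W\rangle$$

is the Gaussian width. We use two standard facts [12, 13].

**(G1)** If $F$ is $L$-Lipschitz for the Frobenius norm, then $\mathbb P(F(\Gamma)>\mathbb EF(\Gamma)+u)\le e^{-u^2/(2L^2)}$. For $N$ such functions, $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+L\sqrt{2\log N}$.

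**(G2)** (Sudakov–Fernique) If the $L_2$-increments of one centred Gaussian process are at most those of another, then so is its expected supremum. Consequently $w(J\mathcal W)\le\|J\|\,w(\mathcal W)$ for a linear map $J$, and $\mathbb E\|\Gamma\|\le\sqrt m+\sqrt r$ for $\Gamma\in\mathbb R^{m\times r}$.

We also need the inequality of Araki and Yamagami [14]. For matrices of equal size,

$$\big\|(MM^\top)^{1/2}-(M'M'^\top)^{1/2}\big\|_F\le\sqrt2\,\|M-M'\|_F. \tag{2.1}$$

## 3. Compressed sensing model for imaging mass spectrometry

### 3.1. The compressed sensing process

Only the data (1.1) are observed. The dictionary $\Psi\neq0$ is deterministic, and its columns satisfy $\|\psi_j\|_2\le1$. In sections 3 and 4, $\Phi$ is normalized Gaussian.

### 3.2. First assumption: resolvable peaks

**Definition 3.1** ([15, chapter 4]). Let $0\le\rho<1$ and $\tau\ge1$. The dictionary has the *$(\rho,\tau)$-null space property on* $T\subset\{1,\dots,c\}$ if

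$$\|v_T\|_1\le\rho\|v_{T^c}\|_1+\tau\|\Psi v\|_2\qquad\text{for all }v\in\mathbb R^c. \tag{3.1}$$

This condition involves neither the masks nor the pixels.

### 3.3. Second assumption: sparse images and gradients

Fix weights $\alpha,\beta>0$ with $\max\{\alpha,\beta\}=1$, and put

$$D=\begin{pmatrix}\alpha I\\ \beta\nabla\end{pmatrix},\qquad R(x)=\|Dx\|_1=\alpha\|x\|_1+\beta\|x\|_{TV},\qquad R(H)=\sum_jR(H_j).$$

Let $\omega_e\in\{\alpha,\beta\}$ be the weight of row $e$ of $D$. A set $S$ of rows is *$s$-admissible* if $\sum_{e\in S}\omega_e^2\le s$. For equal weights this means $|S|\le s$. The bound on $\nabla$ and the Cauchy–Schwarz inequality give, for such $S$,

$$\sum_e\omega_e^{-2}(Dx)_e^2\le9\|x\|_2^2,\qquad\|(Dx)_S\|_1\le3\sqrt s\,\|x\|_2. \tag{3.2}$$

The deviation of $\Lambda$ from our sparsity model is

$$\sigma_{T,s}(\Lambda)=\sum_{j\in T}\ \min_{S\ s\text{-admissible}}\|(D\Lambda_j)_{S^c}\|_1+\sum_{j\notin T}R(\Lambda_j). \tag{3.3}$$

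Let $u_e$ be the at most $3n$ columns of $D^+=(D^\top D)^{-1}D^\top$. Then $x=\sum_e(Dx)_eu_e$. Put $\kappa=\max_e\|u_e\|_2$. The next estimate adapts a computation of Hütter and Rigollet [16].

**Lemma 3.2.** *We have $\kappa\le1/\alpha$. If $\beta=1$ and $\alpha\ge1/\min\{n_x,n_y\}$, then also $\kappa^2\le5\pi\log(1+2/\alpha^2)$.*

*Proof.* The first claim follows from $D^\top D\succeq\alpha^2I$.

For the second, use the orthonormal cosine basis $\phi_{ab}$, $0\le a<n_x$, $0\le b<n_y$. It diagonalizes $\nabla^\top\nabla$ with eigenvalues

$$\mu_{ab}=4\sin^2\frac{\pi a}{2n_x}+4\sin^2\frac{\pi b}{2n_y}\ge\frac{4a^2}{n_x^2}+\frac{4b^2}{n_y^2}.$$

In absolute value, the entries of $\phi_{ab}$ are at most $2/\sqrt n$ and those of $\nabla\phi_{ab}$ are at most $2\sqrt{\mu_{ab}/n}$. On the cell $[\frac a{n_x},\frac{a+1}{n_x}]\times[\frac b{n_y},\frac{b+1}{n_y}]$ we have $\alpha^2+|z|^2\le5(\alpha^2+\mu_{ab})$. Hence

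$$\|u_e\|_2^2=\sum_{a,b}\frac{(D\phi_{ab})_e^2}{(\alpha^2+\mu_{ab})^2}\le\frac4n\sum_{a,b}\frac1{\alpha^2+\mu_{ab}}\le20\int_{[0,1]^2}\frac{dz}{\alpha^2+|z|^2}\le5\pi\log\Big(1+\frac2{\alpha^2}\Big).\qquad\square$$

### 3.4. The final model

We reconstruct by

$$\Lambda^\diamond\in\operatorname*{argmin}_{\Lambda'\in\mathbb R^{n\times c}}R(\Lambda')\quad\text{subject to}\quad\|Y-\Phi\Lambda'\Psi^\top\|_F\le\varepsilon. \tag{3.4}$$

For $\alpha=\beta=1$, where $\kappa\le1$, this is the program of [1, theorem 3.6] with the gradient measurements deleted. General weights are used in [1, (4.1)].

### 3.5. Robust recovery

We will show that a matrix $H$ with small $\Phi H\Psi^\top$ is close, column by column, to a matrix whose rows lie almost in the kernel of $\Psi$. Condition (3.1) can then be applied to random combinations of those rows.

The first lemma supplies these combinations. Averaging a null space property is an idea from [17, 18], and the use of three-valued variables to mix two norms goes back to Rosenthal [19].

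**Lemma 3.3.** *Let $s\ge1$ and $0<\delta<1$. There is a random vector $\zeta\in\mathbb R^n$ such that the seminorm $\|x\|_\zeta=\mathbb E|\langle\zeta,x\rangle|$ satisfies*

$$(1-\delta)\|(Dx)_S\|_1\le\|x\|_\zeta\le R(x),\qquad\mathbb E\langle\zeta,x\rangle^2\le\frac{9s}\delta\|x\|_2^2$$

*for all $x$ and all $s$-admissible $S$.*

*Proof.* Put $\theta_e=\delta\omega_e^2/s$. Let the $\eta_e$ be independent, equal to $\pm1/\theta_e$ with probability $\theta_e/2$ each, and zero otherwise. Set $\zeta=D^\top\eta$. The upper bounds follow from $\mathbb E|\eta_e|=1$, $\mathbb E\eta_e^2=1/\theta_e$ and (3.2).

By Jensen's inequality, $\|x\|_\zeta\ge\mathbb E|\sum_{e\in S}\eta_e(Dx)_e|$. Restricting to the events on which exactly one $\eta_e$ with $e\in S$ is nonzero gives

$$\|x\|_\zeta\ge\sum_{e\in S}|(Dx)_e|\prod_{e'\in S\setminus\{e\}}(1-\theta_{e'})\ge(1-\delta)\|(Dx)_S\|_1.\qquad\square$$

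In the next lemma, one Gaussian matrix acts on all columns of $W$. The case $r=1$ is Gordon's theorem, up to constants. The proof uses the interpolation method of Maurey and Pisier [20].

**Lemma 3.4.** *Let $r\le m/2$, and let $\mathcal W\subset\mathbb R^{n\times r}$ be a fixed set of matrices of nuclear norm one with $w(\mathcal W)\le\sqrt m/100$. With probability at least $1-e^{-m/800}$,*

$$\|\Phi W\|_*\ge\tfrac1{10}\qquad\text{for all }W\in\mathcal W.$$

*Proof.* Define

$$M_W=\begin{pmatrix}\Phi W\\ W\end{pmatrix},\qquad f_W(\Phi)=\|M_W\|_*.$$

Duality with the operator norm and the triangle inequality give

$$\sqrt{1+\|\Phi W\|_*^2}\le f_W(\Phi)\le1+\|\Phi W\|_*. \tag{3.5}$$

*The mean.* Let $W=\sum_i\lambda_ix_iy_i^\top$ be a singular value decomposition. Apply the Gram–Schmidt process to the independent Gaussian vectors $\Phi x_i$ to obtain orthonormal vectors $o_i$. Then $\|\Phi W\|_*\ge\sum_i\lambda_i\langle o_i,\Phi x_i\rangle$.

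The variable $\sqrt m\langle o_i,\Phi x_i\rangle$ has the $\chi$-distribution with $m-i+1$ degrees of freedom, so its mean is at least $\sqrt{m-i}\ge\sqrt{m/2}$. Thus $\mathbb E\|\Phi W\|_*\ge1/\sqrt2$. By (3.5) and Jensen's inequality,

$$\mathbb Ef_W\ge\sqrt{3/2}>1.2. \tag{3.6}$$

*The gradient.* The kernel of $M_W$ equals $\ker W$ for every $\Phi$, so $f_W$ is smooth. Write a compact singular value decomposition as

$$M_W=\begin{pmatrix}U_1\\U_2\end{pmatrix}\Sigma V^\top.$$

The derivative of $f_W$ in direction $A$ is $\langle U_1V^\top,AW\rangle$. Since $W=U_2\Sigma V^\top$, the gradient is $g_W(\Phi)=U_1\Sigma U_2^\top$. This is the upper right block of the symmetric matrix $(M_WM_W^\top)^{1/2}$, whose lower left block is its transpose. Therefore (2.1) yields

$$\|g_W(\Phi)-g_{W'}(\Phi)\|_F^2\le\|\Phi(W-W')\|_F^2+\|W-W'\|_F^2. \tag{3.7}$$

*The deviation.* Put $\Delta(\Phi)=\sup_W(\mathbb Ef_W-f_W(\Phi))$, and let $\Phi'$ be an independent copy of $\Phi$. For each $\theta$, the matrix $\Phi\cos\theta+\Phi'\sin\theta$ and its $\theta$-derivative have the joint law of $(\Phi,\Phi')$. Integrating over $0\le\theta\le\pi/2$, and then using (G2) with (3.7) conditionally on $\Phi$, we get

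$$\mathbb E\Delta\le\mathbb E\sup_W\big(f_W(\Phi')-f_W(\Phi)\big)\le\frac\pi2\,\mathbb E\sup_W\langle g_W(\Phi),\Phi'\rangle\le\frac{\pi}{2\sqrt m}\big(\mathbb E\,w(\Phi\mathcal W)+w(\mathcal W)\big).$$

Conditioning on $\Gamma\in\mathbb R^{m\times r}$ and using (G2) again gives

$$\mathbb E\,w(\Phi\mathcal W)=\mathbb E\sup_W\langle\Gamma W^\top,\Phi\rangle\le m^{-1/2}\,\mathbb E\|\Gamma\|\,w(\mathcal W)\le2w(\mathcal W).$$

Hence $\mathbb E\Delta\le3\pi/200<0.05$.

Since $\|AW\|_*\le\|A\|\le\|A\|_F$, the function $\Delta$ is $1$-Lipschitz in $\Phi$. By (G1), $\Delta\le0.1$ with probability at least $1-e^{-m/800}$. The claim now follows from (3.5) and (3.6). $\square$

We record a consequence for $r=1$ and $m\ge2$. Let $U$ be a fixed matrix with $N$ columns of norm at most $\kappa_0$. With probability at least $1-e^{-m/800}$,

$$\|Uv\|_2\le10\|\Phi Uv\|_2+150\,\kappa_0\sqrt{\log(2N)/m}\,\|v\|_1\qquad\text{for all }v. \tag{3.8}$$

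Indeed, by (G1), the unit vectors $Uv$ for which the last term is at most one form a set of width at most $\sqrt{2m}/150<\sqrt m/100$.

Next we estimate the relevant width. Fix $B\in\mathbb R^{r\times c}$ with $r\le c$ and columns $b_j$. Let $\mathcal W_t$ consist of all $W=HB^\top L^\top$, with $H\in\mathbb R^{n\times c}$ and $L\in\mathbb R^{r\times r}$, such that

$$R(H)\le t,\qquad\max_j\|Lb_j\|_2\le1,\qquad\|W\|_*=1,\qquad\|W_i\|_2\le1/i\quad(1\le i\le r).$$

**Lemma 3.5.** *If $\mathcal W_t$ is nonempty, then*

$$w(\mathcal W_t)\le5t\kappa\sqrt{\log(6nc)}+C\sqrt{r\log^3(2r)}.$$

*Proof. Discretization.* Split $\{1,\dots,r\}$ into the blocks $I_q=\{i\le r:2^q\le i<2^{q+1}\}$ for $0\le q<Q$, where $Q=\lfloor\log_2r\rfloor+1\le r$. Let $L^{(q)}$ contain the rows of $L$, and $\Gamma^{(q)}$ the columns of $\Gamma\in\mathbb R^{n\times r}$, with indices in $I_q$.

The matrix $L^{(q)}$ lies in the unit ball of the seminorm $A\mapsto\max_j\|Ab_j\|_2$, on a space of dimension at most $2^qr$. This ball has a $1/r$-net with at most $(3r)^{2^qr}$ elements. For each $W\in\mathcal W_t$, fix one representation and net points $A_q$ approximating its blocks $L^{(q)}$. Call $(A_0,\dots,A_{Q-1})$ the *type* of $W$.

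For an initial segment $\pi$ of a type that occurs, let $F_\pi(\Gamma)$ be the supremum of $\langle\Gamma,W\rangle$ over all $W$ whose type begins with $\pi$. For the empty segment, $\mathbb EF_\pi=w(\mathcal W_t)$.

*Choosing the type block by block.* Let $\mathbb E_q$ denote expectation conditional on $\Gamma^{(0)},\dots,\Gamma^{(q-1)}$. As a function of the remaining blocks, every $F_\pi$ has Lipschitz constant at most $(\sum_{i\ge2^q}i^{-2})^{1/2}\le\sqrt{2/2^q}$. If $\pi$ has length $q$, then $F_\pi=\max_AF_{(\pi,A)}$, the maximum being over the extensions that occur. So (G1) gives

$$\mathbb E_qF_\pi\le\max_A\mathbb E_qF_{(\pi,A)}+2\sqrt{r\log(3r)}.$$

Start from the empty segment and successively append a maximizer $A_q^*$, breaking ties by a fixed order. This produces a random type $\pi^*$ in which $A_q^*$ depends only on $\Gamma^{(0)},\dots,\Gamma^{(q-1)}$. Taking expectations and summing over $q$ yields

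$$w(\mathcal W_t)\le\mathbb EF_{\pi^*}+2Q\sqrt{r\log(3r)}. \tag{3.9}$$

*The selected type.* Let $L^*$ be the matrix with row blocks $A_q^*$. If $W=HB^\top L^\top$ has type $\pi^*$, then $\|(L-L^*)b_j\|_2\le\sqrt Q/r\le r^{-1/2}$. Hence $\|(L-L^*)b_j\|_1\le1$. Since such a $W$ exists, we also have $\|L^*b_j\|_2\le2$ for every $\Gamma$. From $\langle\Gamma,W\rangle=\sum_{e,j}(DH_j)_e\,u_e^\top\Gamma Lb_j$ we obtain

$$F_{\pi^*}\le t\max_{e,j}|u_e^\top\Gamma L^*b_j|+t\max_{e,i}|u_e^\top\Gamma_i|.$$

The second maximum has mean at most $\kappa\sqrt{2\log(6nc)}$, because $r\le c$.

For the first, write $u_e^\top\Gamma L^*b_j=\sum_qu_e^\top\Gamma^{(q)}A_q^*b_j$. Given the earlier blocks, each summand is a centred Gaussian variable. The conditional variances add up to $\|u_e\|_2^2\|L^*b_j\|_2^2\le4\kappa^2$. The exponential martingale therefore gives

$$\mathbb E\exp(\lambda u_e^\top\Gamma L^*b_j)\le e^{2\lambda^2\kappa^2}\qquad(\lambda\in\mathbb R).$$

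So the first maximum has mean at most $2\kappa\sqrt{2\log(6nc)}$. As $3\sqrt2<5$, the lemma follows from (3.9). $\square$

**Proposition 3.6.** *Fix $B\in\mathbb R^{r\times c}$ with $r\le c$. Let $m\ge Cr\log^3(2r)$ and put $\nu=10^3\kappa\sqrt{\log(6nc)/m}$. With probability at least $1-e^{-m/800}$, for every $H\in\mathbb R^{n\times c}$ and every $\gamma>0$ there is $G\in\mathbb R^{n\times c}$ with*

$$\sum_j\|G_j\|_2+\gamma\|(H-G)B^\top\|_F\le10\gamma\|\Phi HB^\top\|_F+\nu R(H). \tag{3.10}$$

*Proof.* For large $C$, lemma 3.5 shows that lemma 3.4 applies to $\mathcal W_{1/\nu}$. Assume its conclusion, which is vacuous if the set is empty.

The left side of (3.10) equals

$$\max_{\|V\|_F\le\gamma}\Big[\langle HB^\top,V\rangle+\sum_j\big(\|G_j\|_2-\langle G_j,Vb_j\rangle\big)\Big].$$

It attains its minimum over $G$. By the minimax theorem, this minimum is

$$\max\big\{\langle HB^\top,V\rangle:\ \|V\|_F\le\gamma,\ \max_j\|Vb_j\|_2\le1\big\}.$$

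Fix such a $V$. Since $\langle HB^\top,V\rangle\le\|HB^\top V^\top\|_*$, it suffices to bound this nuclear norm by the right side of (3.10). By homogeneity we may assume that it equals one. If $R(H)>1/\nu$, we are done.

Otherwise take a singular value decomposition $HB^\top V^\top=\sum_{i\le\ell}\lambda_ix_iy_i^\top$, with $\ell\le r$ and nonincreasing $\lambda_i$. Then $\lambda_i\le1/i$. Let $L\in\mathbb R^{r\times r}$ have the rows $y_i^\top V$, followed by zero rows. We have $\|Lb_j\|_2\le1$ and $\|L\|_F\le\gamma$. The columns of $W=HB^\top L^\top$ are the vectors $\lambda_ix_i$, followed by zeros. Thus $W\in\mathcal W_{1/\nu}$, and

$$1\le10\|\Phi HB^\top L^\top\|_*\le10\|\Phi HB^\top\|_F\|L\|_F\le10\gamma\|\Phi HB^\top\|_F.\qquad\square$$

**Theorem 3.7.** *Fix a dictionary $\Psi\ne0$ with columns of norm at most one, weights $\alpha,\beta$ as in section 3.3, and numbers $s\ge1$, $0\le\rho<1$, $\tau\ge1$. Put*

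$$r=\min\Big\{\operatorname{rank}\Psi,\ \frac{\tau^2\log(3c)}{(1-\rho)^2}\Big\}.$$

*Let $\Phi$ be normalized Gaussian with*

$$m\ge C\Big(\frac{s\kappa^2\log(6nc)}{(1-\rho)^3}+r\log^3(2r)\Big). \tag{3.11}$$

*With probability at least $1-5e^{-m/800}$, the following holds simultaneously for all sets $T$ on which $\Psi$ has the $(\rho,\tau)$-null space property, all $\Lambda$, and all data (1.1). Every solution of (3.4) satisfies*

$$R(\Lambda-\Lambda^\diamond)\le\frac{10}{1-\rho}\,\sigma_{T,s}(\Lambda)+\frac{C\tau\sqrt s}{(1-\rho)^{3/2}}\,\varepsilon, \tag{3.12}$$

*and the reconstructed datacube satisfies*

$$\|(\Lambda-\Lambda^\diamond)\Psi^\top\|_F\lesssim\frac{\sigma_{T,s}(\Lambda)}{\sqrt s}+\tau\varepsilon. \tag{3.13}$$

*Proof.* Put $\delta=(1-\rho)/12$. By (3.11), we may assume $3\nu\sqrt{s/\delta}\le\delta$.

*Reduction of the dictionary.* We claim that, with probability at least $1-4e^{-m/800}$, for every $H$ there is a matrix $B$ such that

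- (a) the conclusion of proposition 3.6 holds for $B$;
- (b) $\tau\|\Psi v\|_2\le10\tau\|Bv\|_2+\delta\|v\|_1$ for all $v$;
- (c) $\|\Phi HB^\top\|_F\le2\|\Phi H\Psi^\top\|_F$.

Let $r_1=\lceil150^2\delta^{-2}\tau^2\log(3c)\rceil$. Since $\min\{\operatorname{rank}\Psi,r_1\}\lesssim r$, proposition 3.6 applies to matrices with this number of rows. If $\operatorname{rank}\Psi\le r_1$, let $B$ be $\Psi$ written in an orthonormal basis of its range. Then (b) and (c) are trivial.

Otherwise let $B=\Theta\Psi$, where $\Theta\in\mathbb R^{r_1\times d}$ is normalized Gaussian and independent of $\Phi$. For each $\Theta$, (a) fails with probability at most $e^{-m/800}$. By Fubini's theorem and Markov's inequality, for all $\Phi$ outside a set of probability $4e^{-m/800}$, (a) fails with $\Theta$-probability at most $1/4$.

Fix such a $\Phi$ and any $H$. By (3.8) applied to $\Theta$ and $U=\Psi$, (b) fails with probability at most $e^{-r_1/800}\le1/4$. By Markov's inequality, (c) fails with probability at most $1/4$, since $\mathbb E_\Theta\|\Phi HB^\top\|_F^2=\|\Phi H\Psi^\top\|_F^2$. Hence some $\Theta$ satisfies all three conditions.

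*Cone and tube constraints.* Let $H=\Lambda^\diamond-\Lambda$ and $\sigma=\sigma_{T,s}(\Lambda)$. Choose sets $S_j$ attaining the minima in (3.3), and put

$$a=\sum_{j\in T}\|(DH_j)_{S_j}\|_1,\qquad b=R(H)-a.$$

The triangle inequality gives $R(\Lambda^\diamond)\ge R(\Lambda)-2\sigma-a+b$. Since both matrices are feasible and $\Lambda^\diamond$ is minimal,

$$b\le a+2\sigma,\qquad\|\Phi H\Psi^\top\|_F\le2\varepsilon. \tag{3.14}$$

*Averaging the null space property.* Choose $B$ for this $H$. Take $G$ from (3.10) with $\gamma=10\tau$, and set $H'=H-G$. By (c) and (3.14),

$$P:=\sum_j\|G_j\|_2+10\tau\|H'B^\top\|_F\le400\tau\varepsilon+\nu R(H).$$

By (3.1) and (b), every $v$ satisfies

$$(1-\delta)\|v_T\|_1\le(\rho+\delta)\|v_{T^c}\|_1+10\tau\|Bv\|_2.$$

Insert $v=H'^\top\zeta$, with $\zeta$ from lemma 3.3, and take expectations over $\zeta$. The second moment bound of that lemma gives

$$\mathbb E\|BH'^\top\zeta\|_2\le3\sqrt{s/\delta}\,\|H'B^\top\|_F,\qquad\big|\|H_j\|_\zeta-\|H'_j\|_\zeta\big|\le3\sqrt{s/\delta}\,\|G_j\|_2.$$

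As $\rho+\delta\le1$, it follows that

$$(1-\delta)\sum_{j\in T}\|H_j\|_\zeta\le(\rho+\delta)\sum_{j\notin T}\|H_j\|_\zeta+3\sqrt{s/\delta}\,P.$$

By lemma 3.3, the left side is at least $(1-2\delta)a$ and the sum on the right is at most $b$. With $\eta=1200\tau\sqrt{s/\delta}\,\varepsilon$, we obtain

$$a\le\rho b+3\delta(a+b)+\eta.$$

*Conclusion.* Inserting (3.14) gives $\frac{1-\rho}2a\le2\sigma+\eta$. Therefore

$$R(H)\le2a+2\sigma\le\frac{10\sigma+4\eta}{1-\rho},$$

which is (3.12).

Outside a further event of probability $e^{-m/800}$, inequality (3.8) with $U=D^+$ gives

$$\|x\|_2\le10\|\Phi x\|_2+150\kappa\sqrt{\log(6n)/m}\,R(x)\qquad\text{for all }x. \tag{3.15}$$

Apply this to the columns of $H\Psi^\top$. The $l$-th column has $R$-norm at most $\sum_j|\Psi_{lj}|R(H_j)$. Since $\|\psi_j\|_2\le1$, the vector of these bounds has Euclidean norm at most $R(H)$. Thus (3.11) yields

$$\|H\Psi^\top\|_F\le20\varepsilon+C(1-\rho)^{3/2}s^{-1/2}R(H),$$

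and (3.13) follows from (3.12). $\square$

**Remark 3.8.** The proof uses only (3.14). The theorem therefore remains true with the constraint $\Lambda'\ge0$ in (3.4), provided $\Lambda\ge0$.

## 4. The number of measurements

### 4.1. Dictionaries with the asymmetric RIP

The dictionaries in [1] have the asymmetric RIP. After rescaling, this reads

$$\xi^{-1}\|v\|_2\le\|\Psi v\|_2\le\|v\|_2\qquad\text{for all }t\text{-sparse }v. \tag{4.1}$$

**Corollary 4.1.** *Let $\alpha=\beta=1$ and $s,p\ge1$, and let the fixed dictionary satisfy (4.1) with $t\ge36\xi^2p$. Let $\Phi$ be normalized Gaussian with*

$$m\ge C\big(s\log(6nc)+r\log^3(2r)\big),\qquad r=\xi^2p\log(3c).$$

*With probability at least $1-5e^{-m/800}$, for all $\Lambda$ and all data (1.1),*

$$\|\Lambda-\Lambda^\diamond\|_1+\sum_j\|\Lambda_j-\Lambda_j^\diamond\|_{TV}\lesssim\min_{|T|\le p}\sigma_{T,s}(\Lambda)+\xi\sqrt{sp}\,\varepsilon.$$

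*Proof.* Split $v$ into blocks $v^0,v^1,\dots$ of $t$ entries, in order of decreasing magnitude. Then $\sum_{i\ge1}\|v^i\|_2\le\|v\|_1/\sqrt t$, and $\|v^0\|_2\le\xi(\|\Psi v\|_2+\|v\|_1/\sqrt t)$. Hence

$$\|v\|_2\le\xi\|\Psi v\|_2+2\xi\|v\|_1/\sqrt t.$$

For $|T|\le p$ this gives $\|v_T\|_1\le\xi\sqrt p\,\|\Psi v\|_2+\|v\|_1/3$. So (3.1) holds with $\rho=1/2$ and $\tau=\frac32\xi\sqrt p$, and theorem 3.7 applies. $\square$

For $p$ images of sparsity $s$, this is the estimate (3.22) of [1] with $K\approx sp$. It now holds without gradient measurements, with $s+p$ in place of $sp$ in the number of masks (up to logarithms), and with $p$ in place of $sp$ in the order of (4.1). The Euclidean estimate (3.13) is weaker than [1, (3.21)], which is stated under the larger budget (1.2).

Unequal weights help for large flat regions. Suppose that, on a square grid, each active image has at most $k_0$ nonzero pixels and $k_1$ jumps, where $1\le k_1\le k_0\le n$. Take $\beta=1$, $\alpha=\sqrt{k_1/k_0}$ and $s=2k_1$. For fixed $\rho$, lemma 3.2 bounds the first term of (3.11) by a multiple of $k_1\log(2k_0/k_1)\log(6nc)$. The area $k_0$ thus enters only logarithmically.

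### 4.2. Invertible dictionaries and separated peaks

The second term of (3.11) disappears under a variant of Tropp's exact recovery condition [21]. That condition was applied to mass spectra in [22].

**Proposition 4.2.** *Let $s\ge1$, and let $\Phi$ be normalized Gaussian with $m\ge Cs\kappa^2\log(6n)$. With probability at least $1-e^{-m/800}$, the following holds for all $\Psi$ and $T$. If a matrix $J$ satisfies $J(\psi_j)_{j\in T}=I$ and $\|J\psi_j\|_1\le\rho<1$ for $j\notin T$, then for all $\Lambda$ and all data (1.1),*

$$R(\Lambda-\Lambda^\diamond)\le\frac{4\sigma_{T,s}(\Lambda)+240\|J\|\sqrt{s|T|}\,\varepsilon}{1-\rho}.$$

*Proof.* Use $H$, $\sigma$ and $S_j$ as in (3.14). Put $b_0=\sum_{j\notin T}R(H_j)$ and $\bar H=H\Psi^\top J^\top$, with columns indexed by $T$. The assumptions on $J$ give

$$\sum_{j\in T}R(\bar H_j-H_j)\le\rho b_0,\qquad\sum_{j\in T}\|\Phi\bar H_j\|_2\le2\sqrt{|T|}\,\|J\|\varepsilon.$$

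The function $\varphi_j(x)=R(x)-2\|(Dx)_{S_j}\|_1$ is $1$-Lipschitz with respect to $R$. By (3.2) and (3.15), $\varphi_j(x)\ge\frac12R(x)-60\sqrt s\,\|\Phi x\|_2$. The cone constraint reads $\sum_{j\in T}\varphi_j(H_j)+b_0\le2\sigma$. Replacing $H_j$ by $\bar H_j$ in it yields

$$\tfrac12R(\bar H)+(1-\rho)b_0\le2\sigma+120\|J\|\sqrt{s|T|}\,\varepsilon.$$

Finally, $R(H)\le R(\bar H)+2b_0$. $\square$

If $\Psi$ is invertible, as in the experiments of [1], the rows of $\Psi^{-1}$ indexed by $T$ give $\rho=0$. The number of masks then depends neither on $c$ nor on the condition number.

## 5. Sharpness

Fix a set $\mathcal P$ of $n'\ge(n_x-2)(n_y-2)/2$ pairwise nonadjacent interior pixels. An image supported on $\mathcal P$ satisfies $R(x)=(\alpha+4\beta)\|x\|_1$. If it has $k$ nonzero pixels, the support of $Dx$ is $5k$-admissible.

**Proposition 5.1.** *Let $n_x,n_y\ge3$, $s\ge10$ and $T\ne\emptyset$, and let $\Phi$ be any matrix. Suppose that every real $\Lambda$ with $\sigma_{T,s}(\Lambda)=0$ is the unique solution of (3.4) for its exact data and $\varepsilon=0$. Then (3.1) holds for some $\rho<1$ and $\tau$, and*

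$$m\ge\frac k{\log9}\log\frac{n'}{4k},\qquad k=\lfloor s/10\rfloor.$$

*Proof.* Let $x$ be the indicator of one pixel and let $0\ne v\in\ker\Psi$. The distinct matrices $xv_T^\top$ and $-xv_{T^c}^\top$ give the same data, so $\|v_T\|_1<\|v_{T^c}\|_1$. By compactness, (3.1) holds on $\ker\Psi$ with some $\rho<1$. It extends to all $v$, because the distance from $v$ to $\ker\Psi$ is at most a constant, depending on $\Psi$, times $\|\Psi v\|_2$.

Next consider one channel in $T$ and images supported on $\mathcal P$. Then $\ell_1$-minimization with an $m\times n'$ submatrix of $\Phi$ recovers all $2k$-sparse vectors. By [15, theorem 10.11], every matrix with this property obeys the stated bound. $\square$

Thus the null space property cannot be dispensed with. Moreover, take equal weights, fixed $\rho$ and large square grids, with $c\le n^{O(1)}$ and $10\le s\le n^{0.9}$. Then (3.11) has the optimal order $s\log n$ whenever $r\log^3(2r)\lesssim s\log n$.

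Our last result shows that an RIP hypothesis on the masks cannot give corollary 4.1. Its order would have to be the total sparsity, up to a logarithm.

**Proposition 5.2.** *Let $0<\delta<1$ and $C_0\in\mathbb N$. There is $c_0>0$ such that, for every sufficiently large power of two $k$, there exist*

- *a dictionary with the RIP of order $C_0k$ and level $\delta$,*
- *a mask matrix with the RIP of order $\lfloor c_0k^2/\log k\rfloor$ and level $\delta$,*
- *a matrix $\Lambda$ with $k$ nonzero images of $k$ pixels each,*

*with $n,c=O(k^2)$, such that $\Lambda$ does not solve (3.4) for its exact data and $\varepsilon=0$.*

*Proof.* Put $\eta=\delta^2/100$, $d=\lceil C_1k\log k\rceil$ and $\ell=\lfloor k^3/(2d)\rfloor$, where $C_1$ is large in terms of $C_0$ and $\delta$. For large $k$ we have $k/\eta\le d\le\ell$. Let $O$ be a Haar distributed orthogonal matrix of size $2\ell$. Choose disjoint sets of rows $I_0,I_1,I_2$ of sizes $k$, $\ell-k$, $d-k$.

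For a fixed set $I$ of rows, $\sqrt{2\ell/|I|}\,O_I$ has the RIP of order $t$ and level $\eta$ with probability at least $1-2e^{-c_\eta|I|}$, provided $|I|\ge C_\eta t\log(2e\ell/t)$. This is [23, theorem 5.2] for random orthogonal projections. We can therefore fix $O$ such that this RIP holds with $t=\lfloor c_0k^2/\log k\rfloor$ for $I_1$ and $I_0\cup I_1$, and with $t=C_0k$ for $I_2$ and $I_0\cup I_2$.

Let $U$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$. Let $E_\ell$ and $E_d$ consist of the first $k$ columns of the identity matrices of sizes $\ell$ and $d$. Listing the rows $I_0$ first, define

$$\Phi_0=\big[\,E_\ell\ \big|\ \sqrt2\,O_{I_0\cup I_1}\big],\qquad\Psi=\big[\,E_dU\ \big|\ \sqrt{2\ell/d}\,O_{I_0\cup I_2}\big].$$

For a unit vector $z$ with at most $c_0k^2/\log k$ nonzero entries,

$$2\|O_{I_0}z\|_2^2\le1+\eta-(1-\eta)(1-k/\ell)\le3\eta.$$

This bounds the cross term between the two blocks of $\Phi_0$, which therefore has the required RIP with level $\eta+\sqrt{3\eta}\le\delta$. The same argument applies to $\Psi$.

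Now consider the block diagonal matrices

$$\Lambda=\operatorname{diag}(U,0),\qquad\Lambda'=\operatorname{diag}\big(0,\tfrac12\sqrt{d/\ell}\,I_{2\ell}\big).$$

Since the rows of $O$ are orthonormal, $\Phi_0\Lambda\Psi^\top=E_\ell E_d^\top=\Phi_0\Lambda'\Psi^\top$. However,

$$\|\Lambda'\|_1=\sqrt{\ell d}<k^{3/2}=\|\Lambda\|_1.$$

Identify the columns of $\Phi_0$ with pixels of $\mathcal P$, and measure each remaining pixel by a row of its own. This preserves the RIP, and $R(\Lambda')<R(\Lambda)$. $\square$

For $\delta=1/3$ and $C_0=72$, corollary 4.1 applies to a rescaling of this dictionary. So $O(k\log^4k)$ independent Gaussian masks recover all such $\Lambda$ with high probability.

## 6. Conclusions

With Gaussian masks, the program of [1] recovers an IMS datacube uniformly and robustly without gradient measurements. This holds for every fixed dictionary with the null space property on the active peaks. The number of masks (3.11) is the sum of a spatial and a spectral term, and the spatial term is optimal in the range described after proposition 5.1.

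Two questions remain open. We removed the spectral term $r\log^3(2r)$ only under the hypothesis of proposition 4.2, and we do not know whether it is ever necessary. Also, lemma 3.4 relies on Gaussian interpolation, so theorem 3.7 does not cover binary or general subgaussian masks.

## References

[1] A. Bartels, P. Dülk, D. Trede, T. Alexandrov, and P. Maaß. Compressed sensing in imaging mass spectrometry. *Inverse Problems*, 29:125015, 2013.

[2] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin. The restricted isometry property for random block diagonal matrices. *Appl. Comput. Harmon. Anal.*, 38:1–31, 2015.

[3] D. Needell and R. Ward. Stable image reconstruction using total variation minimization. *SIAM J. Imaging Sci.*, 6:1035–1058, 2013.

[4] J.-F. Cai and W. Xu. Guarantees of total variation minimization for signal recovery. arXiv:1301.6791.

[5] M. Kabanava and H. Rauhut. Analysis $\ell_1$-recovery with frames and Gaussian measurements. arXiv:1306.1356.

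[6] M. F. Duarte and R. G. Baraniuk. Kronecker compressive sensing. *IEEE Trans. Image Process.*, 21:494–504, 2012.

[7] S. Jokar and V. Mehrmann. Sparse solutions to underdetermined Kronecker product systems. *Linear Algebra Appl.*, 431:2437–2447, 2009.

[8] I. Roth, A. Flinth, R. Kueng, J. Eisert, and G. Wunder. Hierarchical restricted isometry property for Kronecker product measurements. arXiv:1801.10433.

[9] Y. He and G. Joseph. A hierarchical view of structured sparsity in Kronecker compressive sensing. arXiv:2409.08699.

[10] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak. Sketching sparse matrices. arXiv:1303.6544.

[11] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Lecture Notes in Math.* 1317, pages 84–106. Springer, 1988.

[12] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

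[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 81:89–96, 1981.

[15] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[16] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. In *Conference on Learning Theory*, pages 1115–1146, 2016.

[17] S. Foucart and R. Gribonval. Real versus complex null space properties for sparse vector recovery. *C. R. Math.*, 348:863–865, 2010.

[18] M.-J. Lai and Y. Liu. The null space property for sparse recovery from multiple measurement vectors. *Appl. Comput. Harmon. Anal.*, 30:402–406, 2011.

[19] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8:273–303, 1970.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.* 1206, pages 167–241. Springer, 1986.

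[21] J. A. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50:2231–2242, 2004.

[22] L. Denis, D. A. Lorenz, and D. Trede. Greedy solution of ill-posed problems: error bounds and exact inversion. *Inverse Problems*, 25:115017, 2009.

[23] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28:253–263, 2008.
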